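# ADAPTIVE CONTROL OF MARKOV PROCESSES WITH FINITELY MANY ACTIONS: A GEOMETRIC MEAN LAW FOR THE MINIMAX REGRET

Claude

*Autonomous unpublished manuscript*

We find the order of the minimax regret in discounted adaptive control of processes $x_{t+1}=F(x_t,a_t,\xi_t)$ with a Borel state space, $N$ actions, known measurable dynamics and costs, and observed i.i.d. disturbances of unknown distribution. Costs may be unbounded, subject to a second-moment Lyapunov condition and a bound on one-step growth. For uniformly bounded densities on $[0,1]^k$ of known smoothness $\sigma\ge0$, the optimal regret per step, in the worst case over models, is of order $\min\{\varepsilon_T,\varepsilon_T^{1/2}(\ln N/T)^{1/4}\}$, where $\varepsilon_T=T^{-\sigma/(2\sigma+k)}$ is the rate of density estimation. For fixed $N$ this is the geometric mean of $\varepsilon_T$ and $T^{-1/2}$, and it cannot be attained by plugging in a model-independent density estimator. We also characterize the convex families of distributions that allow uniformly sublinear regret in all finite-action models with bounded costs.

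## 1. INTRODUCTION

Consider a control process

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1.1}$$

where $F$ and the one-stage cost $c$ are known, and the $\xi_t$ are observed i.i.d. random vectors in $\mathbb R^k$ with unknown distribution $\rho$. Under the discounted criterion, the loss caused by action $a$ in state $x$ is the discrepancy $\Phi(x,a)$. Following Schäl [21], a policy is asymptotically discount optimal if $E\Phi(x_t,a_t)\to0$. We ask how small the *regret* $\sum_{t<T}E\Phi(x_t,a_t)$ can be made, and what must be known about $\rho$ to make it small.

The usual method is Mandl's principle of estimation and control [16]: estimate $\rho$, and act as if the estimate were correct. It was applied to (1.1) with bounded costs in [11, 12]. Gordienko and Minjárez-Sosa [7], whose paper is our starting point, treated unbounded costs and merely measurable $F$ and $c$. They assumed a smooth density with a known majorant, and projected an estimator onto the densities satisfying a Lyapunov inequality. They left open whether the projection can be avoided, and observed that rates for control can be derived from rates of density estimation. The empirical distribution is used in [13], under continuity assumptions.

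Recent finite-sample bounds concern finitely many disturbance values [23], finite state spaces [17, 20], or offline learning in regular models [24]. In the general model there is an additional obstacle. The state $x_t$ is itself a function of the sample, so the controller must estimate integrals whose integrands depend on that sample in an arbitrary way.

We settle the order of the regret for models with $N$ actions satisfying Assumption 3.1 with a constant growth bound. Let $\rho$ range over a class of bounded densities of smoothness $\sigma\ge0$ on the unit cube, and let $\varepsilon_T=T^{-\sigma/(2\sigma+k)}$ be the classical estimation rate (cf. [10]). In the worst case over models, the minimax regret is of exact order

$$\Psi(T,N):=T\min\Big\{\varepsilon_T,\ \varepsilon_T^{1/2}\Big(\frac{\ln N}{T}\Big)^{1/4}\Big\},\tag{1.2}$$

uniformly in $N\ge2$. For fixed $N$ this is $T^{(4\sigma+3k)/(8\sigma+4k)}$. The exponent never exceeds $3/4$, whatever the dimension, and equals $3/4$ when no smoothness is assumed.

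In contrast, estimation and control with any model-independent density estimator has regret at least of order $T\varepsilon_T$ in some two-action model. The optimal policy constructed here uses no projection. Finally, a convex family of distributions allows uniformly sublinear regret in all finite-action models with bounded costs if and only if it is uniformly absolutely continuous with respect to one probability measure.

The proofs use several ideas from other fields. Sample-dependent integrands are the subject of adaptive data analysis [5], where the sample is normally hidden from the analyst; here it cannot be hidden from the system. Correcting an estimate along violated test functions goes back at least to [9] (see also [14]). We use the $q$-norm update of [8], and replay observed disturbances under alternative actions, in the spirit of [19].

For the lower bound, the closest precursor known to us is Elder's use of codes to create posterior uncertainty about a sample-dependent query [6]. We superpose many codes, as in [15]. We then show that, with probability bounded away from zero, one of them is on the verge of being decoded. This step uses the pinning argument of [18] and a maximal inequality of the type in [1]. Uniform absolute continuity also characterizes learnability in a different problem, online classification against constrained adversaries [3].

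Sections 2 and 3 describe the model and the assumptions. Section 4 treats estimation. The policy, the main theorems and the upper bounds are in Section 5, and the lower bounds are proved in Section 6 and the Appendix. Section 7 contains two examples.

## 2. MARKOV CONTROL PROCESSES

A *model* consists of a Borel state space $X$, the action set $A=\{1,\dots,N\}$ with $2\le N<\infty$, and measurable functions $F:X\times A\times\mathbb R^k\to X$ and $c:X\times A\to[0,\infty)$. The distribution $\rho$ belongs to a known family $D$. We write $\rho(g)=\int g\,d\rho$, and use the same letter for a distribution and its density.

A policy $\pi$ chooses $a_t$ as a measurable function of $(x_0,a_0,\xi_0,\dots,\xi_{t-1},x_t)$ and, possibly, of an independent random seed. Fix $\alpha\in(0,1)$ and define

$$V^*(x):=\inf_\pi E_x^\pi\sum_{t\ge0}\alpha^tc(x_t,a_t),\qquad Q^*(x,a):=c(x,a)+\alpha\int V^*[F(x,a,s)]\,\rho(ds).$$

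Both functions depend on $\rho$. The discrepancy and the regret are

$$\Phi(x,a):=Q^*(x,a)-V^*(x),\qquad R_T(\pi,x,\rho):=\sum_{t<T}E_x^\pi\Phi(x_t,a_t).$$

The letter $n$ always denotes one of $1,2,4,\dots$, and the set $\{n,\dots,2n-1\}$ is called an *epoch*. Constants $C$ may change from line to line. They never depend on $N$, on time, on $x$, or on the choice of $\rho\in D$.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

**Assumption 3.1.** There are known measurable functions $W:X\to[1,\infty)$ and $\varphi:\mathbb R^k\to[1,\infty)$, and known constants $\beta\in[0,1)$ and $b,\Gamma<\infty$, such that for all $x$, $a$, $s$ and $\rho\in D$:

a) $c(x,a)\le W(x)$ and $W[F(x,a,s)]\le\varphi(s)W(x)$;

b) $\int W^2[F(x,a,s)]\,\rho(ds)\le\beta W^2(x)+b$ and $\rho(\varphi^2)\le\Gamma$.

The drift inequality is (3.2) of [7] with $p=2$. Every model with $c\le1$ satisfies the assumption, for any $D$, with $W\equiv1$ and $\varphi\equiv1$.

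**Lemma 3.2.** Let Assumption 3.1 hold, and put $B_0:=(1+b/(1-\beta))^{1/2}$ and $B:=B_0/(1-\alpha)$. Then:

a) $E_x^\pi W^2(x_t)\le B_0^2W^2(x)$ for all $\pi$ and $t$;

b) $V^*$ is measurable, $V^*=\min_aQ^*(\cdot,a)$, $\ 0\le V^*\le BW$, and $0\le\Phi\le(1+BB_0)W$.

*Proof.* Iteration of the drift inequality gives a). For nonnegative costs and finitely many actions, value iteration from zero converges to $V^*$, which satisfies the optimality equation [2, Chapter 9]. The bounds in b) follow from a) and Jensen's inequality. □

**Remark 3.3.** By telescoping,

$$E\Big[\sum_{i\ge t}\alpha^{i-t}c(x_i,a_i)-V^*(x_t)\Big]=\sum_{i\ge t}\alpha^{i-t}E\Phi(x_i,a_i).$$

Hence the excess discounted cost, summed over the starting times $t<T$, lies between $R_T$ and $R_T/(1-\alpha)+CW(x)$.

We now define the smoothness classes. Fix $q\in(1,2]$ and $\sigma\ge0$. Put $\nu:=\lfloor\sigma\rfloor+1$ and $\Delta_z\rho:=\rho(\cdot+z)-\rho$. Let $D_\sigma$ consist of the densities that vanish outside $[0,1]^k$ and satisfy

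$$\rho\le L,\qquad\|\Delta_z^\nu\rho\|_{L_q(\mathbb R^k)}\le L|z|^\sigma\quad(z\ne0).\tag{3.1}$$

Fix a $C^\infty$ density $\rho_0$ that is supported in the unit cube and equals a positive constant on some smaller cube. Throughout, $L$ is so large that $\rho_0$ satisfies (3.1) with $L/2$ in place of $L$.

For $\sigma=0$ no smoothness is imposed. For $\sigma=1/q$ we obtain conditions a)–c) on the density in [7, Section 3], with majorant $L1_{[0,1]^k}$.

## 4. DENSITY ESTIMATION

Let $\lambda$ be a probability measure on $\mathbb R^k$, let $q\in(1,2]$, and put $q':=q/(q-1)$. In Sections 4 and 5, norms are taken with respect to $\lambda$. A function $f\in L_q$ acts on measurable functions $g$ with $|g|\le\varphi$ by

$$f[g]:=\int\frac g\varphi\,f\,d\lambda,\qquad\text{so that }|f[g]|\le\|f\|_q .$$

**Assumption 4.1.** For each $n$ there are a known number $\delta_n\ge1/n$, a number $\eta_n\ge0$, and a jointly measurable estimator $\hat f_n(\cdot\,;\xi_0,\dots,\xi_{n-1})\in L_q$ with the following property. For each $\rho\in D$ there is a nonrandom $f\in L_q$, which may depend on $n$, such that

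$$E\|\hat f_n-f\|_q^2\le\delta_n^2,\qquad\sup_{|g|\le\varphi}|\rho(g)-f[g]|\le\eta_n .$$

The numbers $\delta_n$ need not tend to zero. We call $D$ *uniformly absolutely continuous* if there is a probability measure $\lambda$ such that $\sup_{\rho\in D}\rho(S)\to0$ as $\lambda(S)\to0$.

**Proposition 4.2.** Assumption 4.1 holds in each of the following cases.

a) All $\rho\in D$ have densities $\rho\le\bar\rho$, where $\int\varphi\bar\rho\,ds<\infty$. Here $\delta_n=\int\varphi\bar\rho\,ds$ and $\eta_n=0$.

b) $D$ is uniformly absolutely continuous and $\varphi\equiv1$. Here $\delta_n=n^{1/4}$ and $\eta_n\to0$.

c) $D\subset D_\sigma$ and $\varphi$ is constant. Here $\delta_n=C\varepsilon_n$ and $\eta_n=0$.

*Proof.* a) Take $\lambda(ds)=\delta_n^{-1}\varphi\bar\rho\,ds$, $\ f=\delta_n\rho/\bar\rho$ and $\hat f_n=0$.

b) Take $f=\min\{d\rho/d\lambda,n^{1/4}\}$ and $\hat f_n=0$. The set $\{d\rho/d\lambda>n^{1/4}\}$ has $\lambda$-measure at most $n^{-1/4}$, so its $\rho$-measure tends to zero uniformly on $D$.

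c) Let $\lambda$ be Lebesgue measure on $[0,1]^k$ and let $f=\varphi\rho$. Take $\hat f_n=\varphi\hat\rho_n$, where $\hat\rho_n$ is the kernel estimator with bandwidth $\tau=n^{-1/(2\sigma+k)}$ and kernel

$$\sum_{i=1}^\nu(-1)^{i+1}\binom\nu i\,i^{-k}1_{[0,i]^k}.$$

Its bias is $\pm\int_{[0,1]^k}\Delta^\nu_{-\tau y}\rho\,dy$, which has $L_q$-norm at most $C\tau^\sigma$. Its integrated variance is at most $C/(n\tau^k)$. Since $\|\cdot\|_q\le\|\cdot\|_2$, the claim follows. □

The policy will correct $\hat f_n$ during the epoch. For $G\in L_{q'}$ put

$$G^\sharp:=\|G\|_{q'}^{2-q'}|G|^{q'-1}\operatorname{sgn}G,\qquad 0^\sharp:=0.$$

Then $\|G^\sharp\|_q=\|G\|_{q'}$. Given $f,\hat f\in L_q$, define

$$\mathcal E(G):=\tfrac12\|f-\hat f\|_q^2-\int(f-\hat f)G\,d\lambda+\tfrac12\|G\|_{q'}^2 .$$

**Lemma 4.3.** Let $f_G:=\hat f+G^\sharp$. Then:

a) $\mathcal E(G)\ge0$ and $\|f-f_G\|_q\le2\|f-\hat f\|_q+(2\mathcal E(G))^{1/2}$;

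b) if $|g|\le\varphi$ and $M\ge0$, then

$$\mathcal E\big(G+(q-1)Mg/\varphi\big)\le\mathcal E(G)-(q-1)\Big(M\big(f[g]-f_G[g]\big)-\tfrac12M^2\Big).$$

*Proof.* Hölder's inequality gives $\mathcal E(G)\ge\frac12(\|f-\hat f\|_q-\|G\|_{q'})^2$, which implies a).

For b), put $v=g/\varphi$. The function $\tau\mapsto\frac12\|G+\tau v\|_{q'}^2$ has derivative $\int G^\sharp v\,d\lambda$ at zero. Since $q'\ge2$, its second derivative is at most

$$(q'-1)\|G+\tau v\|_{q'}^{2-q'}\int|G+\tau v|^{q'-2}v^2\,d\lambda\le(q'-1)\|v\|_{q'}^2\le\frac1{q-1}.$$

(If $G+\tau v=0$ for some $\tau$, the function is quadratic and the final bound is immediate.) Now apply Taylor's formula with $\tau=(q-1)M$. □

We also use the following consequence of symmetrization and the sub-Gaussian maximal inequality [22, Lemmas 2.2.2, 2.2.7 and 2.3.1]. Let $P$ be the empirical distribution of $m$ independent draws from $\rho$, and let $\mathcal G$ be a fixed finite family of functions with $|g|\le\varphi$. Then, with an absolute constant $C$,

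$$E\max_{g\in\mathcal G}\big(P(g)-\rho(g)\big)^2\le C\rho(\varphi^2)\,\frac{\ln(2|\mathcal G|)}m.\tag{4.1}$$

## 5. ADAPTIVE POLICIES

For $f\in L_q$ and $m\ge1$ we define *truncated value iteration*. Put $V_m:=0$ and, for $h=m-1,\dots,0$,

$$\begin{aligned}g_{h,y,a}(s)&:=\frac{V_{h+1}[F(y,a,s)]}{BW(y)},\\ Q_h(y,a)&:=c(y,a)+\alpha BW(y)\,f[g_{h,y,a}],\\ V_h(y)&:=\min\big\{BW(y),\ (\min\nolimits_aQ_h(y,a))^+\big\}.\end{aligned}\tag{5.1}$$

By Assumption 3.1 a), $0\le g_{h,y,a}\le\varphi$. The function $f$ need not be nonnegative or satisfy any drift inequality: the truncation replaces the projection of [7]. All ties below are broken in a fixed order.

**Definition 5.1.** The policy $\pi^*$ starts with an arbitrary action. In the epoch beginning at $n$, let $m$ be the smallest of $1,2,4,\dots$ such that

$$m\ge\min\{n,\ \sqrt{n\ln N}/\delta_n\}.$$

Divide the epoch into consecutive blocks $I_1,\dots,I_{n/m}$ of length $m$. Put $G_1=G_2=G_3=0$ and $p_h:=(1-\alpha)\alpha^h/m$.

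a) *Control.* In block $I_j$, compute (5.1) with $f_j:=\hat f_n+G_j^\sharp$, and choose $a_t$ to minimize $Q_0(x_t,\cdot)$.

b) *Replay.* For $t\in I_j$ and $0\le h<m$, consider the states $y$ reached from $x_t$ in $h$ steps under the observed disturbances $\xi_t,\dots,\xi_{t+h-1}$ and all possible action strings. Let $\mathcal G_{t,h}$ be the family of the functions $g_{h,y,a}$ computed with $f_j$, for these $y$ and all $a$. It has at most $N^{h+1}$ members and is known by the end of $I_{j+1}$.

c) *Correction.* Let $P_j$ be the empirical distribution of the disturbances in $I_{j+2}$. Let $g_{t,h}$ maximize $|P_j(g)-f_j[g]|$ over $\mathcal G_{t,h}$, and put $d_{t,h}:=P_j(g_{t,h})-f_j[g_{t,h}]$. Set

$$G_{j+3}:=G_j+\frac{q-1}\varphi\sum_{t\in I_j}\sum_{h<m}p_hd_{t,h}g_{t,h}.\tag{5.2}$$

Since $G_{j+3}$ is known before $I_{j+3}$ begins, the policy is admissible. We can now state the main results.

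**Theorem 5.2.** Let Assumptions 3.1 and 4.1 hold, and put $r_n:=\min\{\delta_n,\ \delta_n^{1/2}(\ln N/n)^{1/4}\}$. There is $C=C(\alpha,\beta,b,\Gamma,q)$ such that, for all $\rho\in D$, $x$ and $n$,

$$\frac1n\sum_{t=n}^{2n-1}E_x^{\pi^*}\Phi(x_t,a_t)\le CW(x)(r_n+\eta_n).\tag{5.3}$$

If $\eta_n=0$, then also $E_x^{\pi^*}\Phi(x_t,a_t)\le CW(x)\delta_n$ for every $t$ in the epoch.

In particular, under the majorant condition of Proposition 4.2 a),

$$R_T(\pi^*,x,\rho)\le CW(x)\Big(\int\varphi\bar\rho\,ds\Big)^{1/2}T^{3/4}(\ln N)^{1/4}.\tag{5.4}$$

**Theorem 5.3.** Let $\sigma\ge0$, and let $\Psi$ be given by (1.2). The constants $C$ and $T_0$ below do not depend on $N$.

a) Suppose that a model satisfies Assumption 3.1 with $D\subset D_\sigma$ and constant $\varphi$. Then, for all $T\ge1$,

$$\sup_{\rho\in D}R_T(\pi^*,x,\rho)\le CW(x)\Psi(T,N).$$

If $\sigma>0$, the policy $\pi^*$ is also asymptotically discount optimal.

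b) For every $N\ge2$ there are a model with $N$ actions and $c\le1$, and a state $x$, such that

$$\inf_\pi\sup_{\rho\in D_\sigma}R_T(\pi,x,\rho)\ge C^{-1}\Psi(T,N)\qquad\text{for all }T\ge T_0 .$$

c) Let $\rho_t=\rho_t(\cdot\,;\xi_0,\dots,\xi_{t-1})$ be any jointly measurable estimators whose values are densities. There are a two-action model with $c\le1$ and a state $x$ with the following property. Every policy $\pi$ that at each time $t$ chooses an action optimal for $\rho_t$ satisfies

$$\sup_{\rho\in D_\sigma}R_T(\pi,x,\rho)\ge C^{-1}T\varepsilon_T\qquad\text{for all }T\ge T_0 .$$

**Theorem 5.4.** Let $D$ be a convex family of probability measures on $\mathbb R^k$.

a) If $D$ is uniformly absolutely continuous, then every finite-action model with bounded costs admits a policy $\pi$ with $\sup_x\sup_{\rho\in D}R_T(\pi,x,\rho)=o(T)$.

b) Otherwise there are a two-action model with $c\le1$ and a state $x$ such that $\inf_\pi\sup_{\rho\in D}R_T(\pi,x,\rho)\ge C^{-1}T$ for all $T\ge8$.

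**Remark 5.5.** The models in the lower bounds have $W\equiv1$ and are of the type allowed in [7]. When $W\equiv1$, the projected estimator of [7] does not depend on $F$ or $c$. Thus Theorem 5.3 c) applies to the estimation-and-control policy of that paper, taken with exact minimizers. For the smoothness $\sigma=1/q$ assumed there and fixed $N$, the optimal regret exponent is $(4+3kq)/(8+4kq)$. The worst-case exponent of that policy is at least $(4+4kq)/(8+4kq)$.

We prove the upper bounds with two lemmas. Fix $\rho\in D$ and an epoch. For $t\in I_j$ put

$$e_{t,h}:=\max_{g\in\mathcal G_{t,h}}|f_j[g]-\rho(g)|,\qquad M_j^2:=\sum_{t\in I_j}\sum_{h<m}p_he_{t,h}^2 .$$

The weights in this double sum add up to at most one.

**Lemma 5.6.** For every $t$ in the epoch,

$$E\Phi(x_t,a_t)\le2BB_0W(x)\Big(\sum_{h<m}\alpha^h(Ee_{t,h}^2)^{1/2}+\alpha^m\Big).$$

*Proof.* Let $t\in I_j$, and use (5.1) with $f_j$. Put $\Omega_h(y):=\max_a|Q_h(y,a)-Q^*(y,a)|$ for $h<m$, and $\Omega_m:=BW$. Since $0\le V^*\le BW$, truncation does not increase the error, so $|V_h-V^*|\le\Omega_h$. Hence

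$$\Omega_h(y)\le\alpha BW(y)\max_a\big|f_j[g_{h,y,a}]-\rho(g_{h,y,a})\big|+\alpha\max_a\int\Omega_{h+1}[F(y,a,s)]\,\rho(ds).\tag{5.5}$$

Let $y_0:=x_t$ and $y_{h+1}:=F(y_h,a_h',\xi_{t+h})$, where $a_h'$ attains the last maximum in (5.5) at $y_h$. The function $f_j$ is determined before time $t$, and $g_{h,y_h,a}\in\mathcal G_{t,h}$ for every $a$. Iterating (5.5) therefore gives

$$E\Omega_0(x_t)\le B\sum_{h<m}\alpha^{h+1}E[W(y_h)e_{t,h}]+\alpha^mB\,EW(y_m).$$

For the fixed $\rho$, the sequence $x_0,\dots,x_t,y_1,\dots,y_m$ is a trajectory of an admissible policy. Thus $EW^2(y_h)\le B_0^2W^2(x)$ by Lemma 3.2. It remains to use the Cauchy–Schwarz inequality and $\Phi(x_t,a_t)\le2\Omega_0(x_t)$. □

**Lemma 5.7.** With $f$ as in Assumption 4.1,

$$\frac mn\sum_{j\le n/m}EM_j^2\le C\Big(\frac{m\delta_n^2}n+\frac{\ln N}m+\eta_n^2\Big).\tag{5.6}$$

If $\eta_n=0$, then $E\|f-f_j\|_q^2\le C(\delta_n^2+nm^{-2}\ln N)$ for each $j\le n/m$.

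*Proof.* For the analysis, define (5.2) for all $j\le n/m$ by using two further blocks of disturbances. All sums below are over $t\in I_j$ and $h<m$. Put

$$\hat M_j^2:=\sum p_hd_{t,h}^2,\qquad S_j^2:=\sum p_h\max_{g\in\mathcal G_{t,h}}(P_j(g)-\rho(g))^2 .$$

Then $M_j\le\hat M_j+S_j$. The families $\mathcal G_{t,h}$ are determined before $I_{j+2}$. Applying (4.1) conditionally gives

$$ES_j^2\le C\Gamma(1-\alpha)\sum_{h\ge0}\alpha^h\frac{(h+2)\ln N}m\le C\frac{\ln N}m.\tag{5.7}$$

Let $g:=\hat M_j^{-1}\sum p_hd_{t,h}g_{t,h}$, with $g:=0$ if $\hat M_j=0$. Then $P_j(g)-f_j[g]=\hat M_j$. By the Cauchy–Schwarz inequality, $|g|\le\varphi$ and $|P_j(g)-\rho(g)|\le S_j$. Consequently,

$$f[g]-f_j[g]\ge\hat M_j-S_j-\eta_n .$$

The increment in (5.2) equals $(q-1)\hat M_jg/\varphi$. Lemma 4.3 b), with $\hat f=\hat f_n$, and the inequality $ab\le a^2/4+b^2$ yield

$$\mathcal E(G_{j+3})\le\mathcal E(G_j)-(q-1)\big(\tfrac14\hat M_j^2-(S_j+\eta_n)^2\big).\tag{5.8}$$

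Sum (5.8) over $j$. Since $\mathcal E\ge0$ and $E\mathcal E(0)\le\delta_n^2/2$, we obtain (5.6) from (5.7).

If $\eta_n=0$, then (5.7) and (5.8) also give $E\mathcal E(G_j)\le\delta_n^2/2+Cnm^{-2}\ln N$. The second claim follows from Lemma 4.3 a). □

*Proof of Theorem 5.2.* Put $z:=\sqrt{n\ln N}/\delta_n$, and note that $e_{t,h}\le\|f-f_j\|_q+\eta_n$.

If $z\ge n$, then $m=n$, $f_1=\hat f_n$ and $r_n=\delta_n$. Both claims follow from Lemma 5.6, because $\alpha^n\le C/n\le C\delta_n$.

If $z<1$, then $\delta_n\ge r_n\ge\sqrt{\ln2}$, and both claims follow from Lemma 3.2.

Now let $1\le z<n$, so that $z\le m\le2z$. Then

$$\frac{m\delta_n^2}n+\frac{\ln N}m\le3r_n^2,\qquad\alpha^m\le C\Big(\frac{\ln N}m\Big)^{1/2}\le Cr_n .$$

Average Lemma 5.6 over the epoch and apply the Cauchy–Schwarz inequality. The left side of (5.3) is at most

$$CW(x)\Big[\Big(\frac mn\sum_jEM_j^2\Big)^{1/2}+\alpha^m\Big],$$

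so (5.6) proves (5.3). If $\eta_n=0$, then $nm^{-2}\ln N\le\delta_n^2$, and Lemma 5.7 gives $Ee_{t,h}^2\le C\delta_n^2$. Lemma 5.6 now gives the bound for each $t$.

Summation over the epochs gives (5.4). □

*Proof of Theorems 5.3 a) and 5.4 a).* Use Theorem 5.2 with Proposition 4.2 c) and b), respectively. In the first case, $nr_n\le C\Psi(n,N)$ and $\Psi(2n,N)\ge\sqrt2\,\Psi(n,N)$, so the sum over the epochs is at most $C\Psi(T,N)$. Moreover, $\delta_n\to0$ when $\sigma>0$. In the second case, $r_n+\eta_n\to0$. □

## 6. LOWER BOUNDS

Let $\mathbb Y$ be the Borel space of finite strings of points of $\mathbb R^k$. A measurable *loss* $\ell:\mathbb Y\times A\times\mathbb R^k\to[0,1]$ defines a *recording model*:

$$X=\mathbb Y\times[0,1],\qquad F((y,z),a,s)=((y,s),\ell(y,a,s)),\qquad c((y,z),a)=z .$$

It starts from the empty string and $z=0$, so $y_t=(\xi_0,\dots,\xi_{t-1})$. An action affects only the next cost. Therefore

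$$\Phi((y,z),a)=\alpha\Big(\rho(\ell(y,a,\cdot))-\min_{a'}\rho(\ell(y,a',\cdot))\Big).\tag{6.1}$$

The loss can be specified separately on each epoch, so one model serves for all $T$. Given $T\ge2$, we use the epoch with $T/4<n\le T/2$.

From now on $\log$, entropy $\operatorname{Ent}$, mutual information $I$ and Kullback–Leibler divergence $\operatorname{KL}$ are taken to base 2. Given integers $w\ge16$ and $J\ge4$, put $H:=Jw$. Let $U=(U_1,\dots,U_J)$ have independent coordinates, each uniform on a set of $2^H$ *words*. A pair $(j,u)$ is *true* if $U_j=u$. The subscript $-j$ means that coordinate $j$ is omitted.

**Proposition 6.1.** Let $N\ge2^{w-16}+1$ and $\theta\in(0,1]$. Let $\chi$ be a finitely valued random element independent of $U$. Suppose that distributions $\rho_{\chi,U}\in D$, and measurable functions $g_{j,u}:\mathbb R^k\to[-1,1]$ depending on $\chi$ but not on $U$, satisfy:

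i) $\operatorname{KL}(\rho_{\chi,U}\|\rho_{\chi,U'})\le H/(4n)$ whenever $U$ and $U'$ differ in one coordinate;

ii) with probability at least $1-2^{-64}$,

$$\big|\rho_{\chi,U}(g_{j,u})-\theta1_{\{U_j=u\}}\big|\le\theta/4\qquad\text{for all }j,u.\tag{6.2}$$

Then the loss on the epoch beginning at $n$ can be chosen so that, whatever the loss at other times, every policy satisfies

$$\sup_{\rho\in D}\sum_{t=n}^{2n-1}E\Phi(x_t,a_t)\ge2^{-51}\alpha\theta n .$$

*Proof.* Given $(\chi,U)$, draw the disturbances independently from $\rho_{\chi,U}$, and put $Y_t:=(\chi,\xi_0,\dots,\xi_{t-1})$. By i) and convexity of the divergence,

$$I(U_j;Y_t\mid U_{-j})\le tH/(4n)\le H/2\qquad(t<2n).$$

Lemma A in the Appendix provides finitely valued side information $Z$, the same for all $t$ and conditionally independent of $(\chi,\xi_0,\xi_1,\dots)$ given $U$. It also provides lists $\Lambda_t=\Lambda_t(Y_t,Z)$ of at most $N-1$ pairs. Each listed pair is true with conditional probability at most $1/2$ given $(Y_t,Z)$. The event $\mathcal T_t$ that some listed pair is true has probability at least $2^{-46}$.

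For each value $\omega$ of $(\chi,Z)$ define a loss as follows. At time $t$, each pair $(j,u)\in\Lambda_t$ is assigned an action with loss $(1-g_{j,u}(s))/2$. The remaining actions, of which there is at least one, are *neutral* and have constant loss $1/2-\theta/4$.

Call an action a *mistake* if it corresponds to a false pair, or if it is neutral and $\mathcal T_t$ occurs. When (6.2) holds, a mistake has $\Phi\ge\alpha\theta/8$, by (6.1). Under any policy, the conditional probability of a mistake given $(Y_t,Z)$ and the seed is at least

$$\min\{\tfrac12,\,P(\mathcal T_t\mid Y_t,Z)\}\ge\tfrac12P(\mathcal T_t\mid Y_t,Z).$$

Consider the model defined by $\omega$, with $U$ distributed according to its conditional law given $\omega$. Since $\Phi\ge0$, the Bayes regret of every policy over the epoch is at least

$$\frac{\alpha\theta}8\sum_{t=n}^{2n-1}\Big(\tfrac12P(\mathcal T_t\mid\omega)-P(\text{(6.2) fails}\mid\omega)\Big).$$

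This expression does not depend on the policy. Its mean over $\omega$ is at least $\alpha\theta n(2^{-47}-2^{-64})/8$. Fix a value $\omega$ at which it is at least its mean. □

*Proof of Theorem 5.3 b).* Put $M:=\lceil n^{1/(2\sigma+k)}\rceil$ and $d:=M^k$. Divide the cube on which $\rho_0$ is constant into $d$ equal cubes. Place inside them rescaled copies $\psi_1,\dots,\psi_d$ of a fixed nonzero, compactly supported $C^\infty$ function with integral zero and absolute value at most one. Then $\rho_0(\psi_i)=0$ and $\rho_0(\psi_i^2)=\kappa/d$, where $\kappa\in(0,1]$ does not depend on $n$.

For $v\in[-1,1]^d$,

$$\Big\|\Delta_z^\nu\sum_iv_i\psi_i\Big\|_{L_q(\mathbb R^k)}\le C\min\{1,(M|z|)^\nu\}\le C(M|z|)^\sigma .$$

Put $\delta:=c_1M^{-\sigma}$ with a sufficiently small constant $c_1\le1/2$. Then $(1+\delta'\sum_iv_i\psi_i)\rho_0\in D_\sigma$ for all such $v$ and all $\delta'\in[0,\delta]$. Also $\delta\ge C^{-1}\varepsilon_n$, $\ n\delta^2\le d$, and $n\delta^2\to\infty$.

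Choose

$$w:=\min\Big\{16+\lfloor\log(N-1)\rfloor,\ \Big\lfloor\frac{n\delta^2}{6400}\Big\rfloor\Big\},\qquad J:=\Big\lfloor\sqrt{\frac{n\delta^2}{400w}}\Big\rfloor,\qquad\delta':=\frac J7\sqrt{\frac wn}.$$

For $n$ above a threshold independent of $N$, we have $w\ge16$, $J\ge4$, $\delta'\le\delta$ and $d\ge400JH$.

Let $\chi=(\chi_{j,u}(i))$ be an array of independent fair signs. Define

$$v_i:=\sin\Big(J^{-1/2}\sum_{j=1}^J\chi_{j,U_j}(i)\Big),\qquad\rho_{\chi,U}:=\Big(1+\delta'\sum_iv_i\psi_i\Big)\rho_0,\qquad g_{j,u}:=\sum_i\chi_{j,u}(i)\psi_i .$$

Changing one coordinate of $U$ changes each $v_i$ by at most $2/\sqrt J$, and $\rho_{\chi,U}\ge\rho_0/2$. Bounding KL by the chi-square divergence gives

$$\operatorname{KL}(\rho_{\chi,U}\|\rho_{\chi,U'})\le\frac{8\delta'^2}{J\ln2}\le\frac{12H}{49n}\le\frac H{4n}.$$

This is condition i).

Next, $\rho_{\chi,U}(g_{j,u})=\kappa\delta'd^{-1}\sum_i\chi_{j,u}(i)v_i$. Given $U$, the summands are independent, lie in $[-1,1]$, and have mean $\gamma1_{\{U_j=u\}}$, where

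$$\gamma=\sin(J^{-1/2})\cos^{J-1}(J^{-1/2})\ge0.4\,J^{-1/2}.$$

Put $\theta:=\kappa\delta'\gamma$. By Hoeffding's inequality and a union bound, (6.2) fails with probability at most

$$2J2^He^{-d\gamma^2/32}\le2J2^He^{-2H}\le2^{-H}\le2^{-64}.$$

This is condition ii). Finally,

$$\theta\ge C^{-1}\Big(\frac{Jw}n\Big)^{1/2}\ge C^{-1}\Big(\frac{\delta^2w}n\Big)^{1/4}\ge C^{-1}\min\Big\{\delta,\ \delta^{1/2}\Big(\frac{\ln N}n\Big)^{1/4}\Big\}.$$

Proposition 6.1 now gives minimax regret at least $C^{-1}\Psi(n,N)$ on every sufficiently late epoch. □

*Proof of Theorem 5.3 c).* By (6.1), an action optimal for $\rho_t$ has $\Phi\le\alpha\int|\rho_t-\rho|\,ds$ in every recording model. Apply the epoch bound just proved with $N=2^n$. For each large $n$ it gives a density $\rho^{(n)}\in D_\sigma$ under which

$$\sum_{t=n}^{2n-1}E\int|\rho_t-\rho^{(n)}|\,ds\ge C^{-1}n\varepsilon_n .$$

Now define a two-action recording model. For $t$ in this epoch, put $S:=\{s:\rho_t(s)<\rho^{(n)}(s)\}$; this set is determined by $y_t$. Give the first action the loss $1_S(s)$, and the second the constant loss $(\rho_t(S)+\rho^{(n)}(S))/2$.

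Unless $\rho_t=\rho^{(n)}$ almost everywhere, the first action is the only one optimal for $\rho_t$. Under $\rho^{(n)}$ its discrepancy is $\frac\alpha4\int|\rho_t-\rho^{(n)}|\,ds$. Summing over the epoch proves the claim. □

*Proof of Theorem 5.4 b).* By [4, Theorems IV.9.1 and IV.9.2], a family of probability measures is uniformly absolutely continuous if and only if $\sup_\rho\rho(S'_m)\to0$ for every sequence of Borel sets $S_m'\downarrow\emptyset$. Take a sequence for which this fails. Differences along a suitable subsequence give $\varepsilon>0$, disjoint sets $S_i$ and measures $\rho_i\in D$ with $\rho_i(S_i)\ge\varepsilon$.

For every $K$ we can select $K$ indices such that, among them,

$$\sum_{i\ne l}\rho_i(S_l)\le\varepsilon/8.\tag{6.3}$$

Indeed, for a random $K$-subset of $\{1,\dots,K'\}$, the mean of this sum is at most $K(K-1)/(K'-1)$.

Fix $n\ge4$, and take $w=16$ and $J=n$. Identify the words with $\mathbb F_2^H$. Select indices satisfying (6.3), one for each string $i=(z_j,y_j)_{j\le J}$ with $z_j\in\mathbb F_2^H$ and $y_j=\pm1$.

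Let $P_U$ be the law under which the pairs $(z_j,y_j)$ are independent, $z_j$ is uniform, and $E(y_j\mid z_j)=\frac12(-1)^{\langle z_j,U_j\rangle}$. The function $\gamma_{j,u}(i):=y_j(-1)^{\langle z_j,u\rangle}$ has $P_U$-mean $\frac121_{\{U_j=u\}}$. Put

$$\rho_U:=\sum_iP_U(i)\rho_i,\qquad g_{j,u}:=\sum_i\frac{\varepsilon\gamma_{j,u}(i)}{\rho_i(S_i)}1_{S_i}.$$

By convexity, $\rho_U\in D$. If $U$ and $U'$ differ in one coordinate, then $\rho_U\le3\rho_{U'}$, so their divergence is at most $\log3\le H/(4n)$. By (6.3), $|\rho_i(g_{j,u})-\varepsilon\gamma_{j,u}(i)|\le\varepsilon/8$ for each $i$. Hence (6.2) always holds with $\theta=\varepsilon/2$. Apply Proposition 6.1 with $N=2$ and constant $\chi$. □

## 7. EXAMPLES

**A controlled queue.** Consider the system $x_{t+1}=(x_t+a_t-\xi_t)^+$ on $[0,\infty)$ from [7, Section 6], with $\xi_t\ge0$ and $N$ available service times in $(0,\bar a]$. Let $c$ be any measurable cost with $0\le c(x,a)\le e^{\gamma x}$, where $\gamma>0$. Suppose that all densities in $D$ have a common integrable majorant and satisfy

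$$e^{2\gamma\bar a}\int e^{-2\gamma s}\rho(s)\,ds\le\beta<1 .$$

Assumption 3.1 holds with $W(x)=e^{\gamma x}$, $\varphi=e^{\gamma\bar a}$ and $b=1$. By (5.4), the regret of $\pi^*$ is at most $Ce^{\gamma x}T^{3/4}(\ln N)^{1/4}$, uniformly on $D$. Neither smoothness of the density nor a projection is needed. We do not claim that this rate is optimal for the queue.

**Choosing among retrained predictors.** Suppose that $N$ known learning algorithms are retrained on $\xi_0,\dots,\xi_{t-1}$ at each time $t$. One of the resulting predictors is then applied to $\xi_t$, with loss in $[0,1]$. This is a recording model. By (6.1), $R_T/\alpha$ is the expected excess loss over an oracle that always uses the predictor with the smallest true risk. Theorem 5.3 shows that, for $\rho\in D_\sigma$ and the worst collection of algorithms, the minimax excess loss has order $\Psi(T,N)$.

## 8. CONCLUDING REMARKS

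Formula (1.2) shows that, in the worst case, control is as hard as density estimation exactly when $\ln N$ is at least of order $T\varepsilon_T^2$. Below that threshold, the controller gains by fitting its estimate to the integrals that the system actually presents.

Our lower bounds use states that retain the whole sample, and particular systems may allow smaller regret. The policy $\pi^*$ needs the bounds $\delta_n$ and is not computationally efficient. We have not determined the regret under drift exponents $1<p<2$, or the minimax size of $E\Phi(x_t,a_t)$ at a single time.

## APPENDIX

We keep the notation $w$, $J$, $H$ and $U$ of Section 6. Note that $H\ge4w\ge64$.

**Lemma A.** There is a finitely valued random element $Z$, a function of $U$ and of auxiliary random variables, with the following property. Let $Y$ be a random element of a Borel space such that $(U,Y)$ is independent of the auxiliary variables and

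$$I(U_j;Y\mid U_{-j})\le H/2,\qquad j=1,\dots,J.\tag{A.1}$$

Then there is a measurable list $\Lambda(Y,Z)$ of at most $2^{w-16}$ pairs such that:

a) $P(U_j=u\mid Y,Z)\le1/2$ for every $(j,u)\in\Lambda$;

b) $\Lambda$ contains a true pair with probability at least $2^{-46}$.

*Proof.* **Step 1: side information.** Let $\tau$ be uniform on $[0,1/2]$. Given $\tau$, let $K_1,\dots,K_J$ be independent, with

$$P(K_j=\infty\mid\tau)=\tau,\qquad P(K_j=0\mid\tau)=\tfrac12-\tau,\qquad P(K_j=r\mid\tau)=\frac1{4H}\quad(1\le r\le2H).$$

Independently, take i.i.d. integer *marks* $T_{j,u}$ with $P(T_{j,u}\ge r)=2^{-r}$ for $r\ge0$. Put

$$\mathcal L_j(r):=\{U_j\}\cup\{u:T_{j,u}\ge r\},\qquad Z_j:=(K_j,\mathcal L_j(K_j)),\qquad Z:=(Z_1,\dots,Z_J).$$

Thus $\mathcal L_j(0)$ reveals nothing and $\mathcal L_j(\infty)$ reveals $U_j$. The likelihood of an observed value of $\mathcal L_j(r)$ is the same for all values of $U_j$ in that set, and is zero for the others. The same holds for the whole sequence $\mathcal L_j(0),\dots,\mathcal L_j(r)$. Conditioning on either therefore simply restricts the posterior of $U$ to $\{U_j\in\mathcal L_j(r)\}$.

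Let $\mu_j(u):=P(U_j=u\mid Y,Z_{-j})$. Adding $\tau$ or $K_j$ to the conditioning does not change it. For $u\in\mathcal L_j(K_j)$,

$$p_j(u):=P(U_j=u\mid Y,Z)=\mu_j(u)/\mu_j(\mathcal L_j(K_j)).$$

Call $(j,u)$ a *candidate* if

$$u\in\mathcal L_j(K_j),\qquad1\le K_j\le2H,\qquad0\le-\log\mu_j(u)-K_j<w,\qquad p_j(u)\le\tfrac12 .$$

The set $\Lambda_0$ of candidates is determined by $(Y,Z)$. Put $i_j:=-\log\mu_j(U_j)$ and

$$\mathcal A_j:=\{(j,U_j)\in\Lambda_0\}\ \subset\ \mathcal B_j:=\{1\le K_j\le2H,\ 0\le i_j-K_j<w\}.$$

Given $(U,Y,Z_{-j})$, the variable $K_j$ takes each value in $\{1,\dots,2H\}$ with probability $1/(4H)$. Hence

$$P(\mathcal B_j)\le\frac w{4H}=\frac1{4J}.\tag{A.2}$$

The event $\mathcal B_j$ does not involve the marks $T_{j,\cdot}$. On $\mathcal B_j$, the mean of $1/p_j(U_j)$ over these marks is at most $1+2^{i_j-K_j}\le1+2^w$. Consequently,

$$E|\Lambda_0|=\sum_jE\frac{1_{\mathcal A_j}}{p_j(U_j)}\le\frac{1+2^w}4\le2^w.\tag{A.3}$$

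**Step 2: the first moment.** The variable $Z_{-j}$ is a function of $U_{-j}$ and independent randomness. So (A.1) gives

$$Ei_j=\operatorname{Ent}(U_j\mid Y,Z_{-j})\ge\operatorname{Ent}(U_j\mid Y,U_{-j})\ge H/2.$$

There are $2^H$ words, so $P(i_j>H+y)\le2^{-y}$ and $E(i_j-H)^+\le2$. It follows that $H/2\le H/4+\frac34HP(i_j>H/4)+2$. Therefore

$$P(H/4<i_j\le2H)\ge\tfrac13-\tfrac1{24}-2^{-64}\ge\tfrac14 .$$

Put $a:=\mu_j(U_j)$. Call a word $u\ne U_j$ *light* if $\mu_j(u)\le a$, and let $m$ be the total $\mu_j$-mass of the light words. Since $U_j$ has conditional law $\mu_j$, we have $P(a+m\le1/8)\le1/8$. If $i_j>H/4$, then $a\le2^{-16}$. Thus, with probability at least $1/8$,

$$H/4<i_j\le2H\quad\text{and}\quad m\ge1/16.\tag{A.4}$$

On this event, the interval $(i_j-w,\,i_j-7]$ contains $w-7\ge w/2$ integers, all in $\{1,\dots,2H\}$. Suppose that $K_j$ is one of them. As a function of the marks $T_{j,\cdot}$, the mass of the light words in $\mathcal L_j(K_j)$ has mean $m2^{-K_j}\ge8a$. Its variance is at most $a$ times its mean. By Chebyshev's inequality, this mass is at least $4a$ with probability at least $1/2$, and then $p_j(U_j)\le1/2$. We conclude that

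$$P(\mathcal A_j)\ge\frac18\cdot\frac{w/2}{4H}\cdot\frac12=\frac1{128J}.\tag{A.5}$$

**Step 3: interactions between coordinates.** For $j\ne l$, let $\mathcal H$ be generated by $\tau$, $Y$ and $(Z_i)_{i\ne j,l}$. Put $I_{jl}:=I(U_j;U_l\mid\mathcal H)$.

Fix $j$. The function $h(x):=\operatorname{Ent}(U_j\mid Y,Z_{-j},\tau=x)$ is a polynomial in $x$ with values in $[0,H]$ on $[0,1/2]$. Increasing $x$ moves probability from $K_l=0$ to $K_l=\infty$ at unit rate for each $l$. Therefore

$$h'(x)=-\sum_{l\ne j}I\big(U_j;U_l\mid Y,(Z_i)_{i\ne j,l},\tau=x\big).$$

Integration gives

$$\sum_{l\ne j}I_{jl}=2\big(h(0)-h(\tfrac12)\big)\le2H.\tag{A.6}$$

Now fix $l\ne j$ and put $q_r(u):=P(U_j=u\mid\mathcal H,\mathcal L_l(r))$. By Step 1 this is a martingale in $r$, with limit $q_\infty(u)=P(U_j=u\mid\mathcal H,U_l)$. Let

$$X_r:=\log\frac{q_r(U_j)}{q_0(U_j)},\qquad X^*:=\sup_r|X_r| .$$

Then $EX_\infty=I_{jl}$.

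For $y>0$ and each $u$, stop at the first $r$ with $q_r(u)<2^{-y}q_0(u)$. Summing over $u$ gives $P(\inf_rX_r<-y)\le2^{-y}$. Thus $E\sup_rX_r^-\le3/2$ and $EX_\infty^+\le I_{jl}+3/2$.

For the upper tail, Doob's inequality, applied conditionally on $\mathcal H$, gives

$$P\big(\sup_rX_r>y,\ X_\infty\le y/2\big)\le\sum_uE\Big[2^{y/2}q_0(u)\,1_{\{\sup_rq_r(u)>2^yq_0(u)\}}\Big]\le2^{-y/2}.$$

Integrating over $y$, we get $E\sup_rX_r\le2EX_\infty^++3$. Altogether,

$$EX^*\le2I_{jl}+8.\tag{A.7}$$

**Step 4: the second moment.** Condition on $U$, $Y$ and all auxiliary variables except $K_j$ and $K_l$. Each value of $(K_j,K_l)$ in $\{1,\dots,2H\}^2$ has probability $(4H)^{-2}$.

Whatever $K_l$ is, $i_j=-\log q_{K_l}(U_j)$ lies within $X^*$ of $-\log q_0(U_j)$. So at most $2X^*+w+1$ values of $K_j$ are compatible with $\mathcal B_j$. Each of them determines $i_l$, and leaves at most $w$ values of $K_l$ compatible with $\mathcal B_l$. By (A.7),

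$$P(\mathcal B_j\cap\mathcal B_l)\le\frac{w\,E(2X^*+w+1)}{16H^2}\le\frac{w(4I_{jl}+3w)}{16H^2}.$$

Let $S:=\sum_j1_{\mathcal A_j}$. By (A.2) and (A.6),

$$ES^2\le\frac14+\frac{w(8JH+3wJ^2)}{16H^2}=\frac14+\frac{11}{16}<1 .$$

By (A.5), $ES\ge2^{-7}$. Hence $P(S\ge1)\ge(ES)^2/ES^2\ge2^{-14}$.

By (A.3), $P(|\Lambda_0|>2^{w+15})\le2^{-15}$. So, with probability at least $2^{-15}$, the first $2^{w+15}$ candidates in a fixed order include a true pair. Divide these positions into $2^{31}$ consecutive groups of size $2^{w-16}$. One fixed group contains a true pair with probability at least $2^{-46}$. Take that group as $\Lambda$. □
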